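# Penalty-independent bounds on the number of Newton steps for augmented Lagrangian subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the steps that the generalized Newton method with a minimizing line search spends on the subproblems of the augmented Lagrangian algorithm. One step requires one evaluation of the problem functions and their derivatives, one linear system, and one sort. For strictly convex quadratic programs, we prove that the method terminates within a number of steps determined by the constraint matrix and the condition number of the Hessian, whatever the penalty parameter, multiplier estimate and starting point. For nonlinear programs with locally Lipschitz second derivatives, we prove that the number of steps per outer iteration is bounded near a primal–dual solution satisfying the strong second-order sufficient condition. Here the (inverse) penalty parameter must be small, but at least a fixed power $\tau<1$ of the optimality residual. Neither a constraint qualification nor strict complementarity is assumed. The classical algorithm can thus reach accuracy $\epsilon$ locally with $O(\log\log(1/\epsilon))$ linear systems in total. Under the ordinary second-order sufficient condition, one additional linear system and a proximal term give a bounded count together with quadratic convergence. The bounds are not explicit. For the unmodified method they fail under Armijo backtracking.

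**Keywords** Augmented Lagrangian · Semismooth Newton method · Inner iterations · Degenerate problems · Relaxed projections · Superlinear convergence

**Mathematics Subject Classification** 90C30 · 90C20 · 49M15 · 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives, and let $0\le l\le m$. We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)=0,\ \ i\le l,\qquad g_i(x)\le0,\ \ l<i\le m. \tag{1}$$

Its Lagrangian is $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$. Write $\Pi$ for the projection onto $Q=\mathbb R^l\times\mathbb R^{m-l}_+$. The Karush–Kuhn–Tucker (KKT) points of (1) are the zeros of the natural residual

$$r(x,\mu)=\big(\|L_x(x,\mu)\|^2+\|\mu-\Pi(\mu+g(x))\|^2\big)^{1/2}.$$

For a KKT point $(\bar x,\bar\mu)$, let $\mathcal M$ be the set of all multipliers associated with $\bar x$, and put

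$$\mathcal I=\{i\mid g_i(\bar x)=0\},\qquad \mathcal E=\{1,\dots,l\}\cup\{i>l\mid\bar\mu_i>0\},\qquad A=g'_{\mathcal I}(\bar x).$$

The second-order sufficient condition (SOSC) requires that

$$\langle L_{xx}(\bar x,\bar\mu)d,d\rangle>0 \tag{2}$$

for every $d\neq0$ with $A_{\mathcal E}d=0$ and $A_{\mathcal I\setminus\mathcal E}d\le0$. The strong condition (SSOSC) requires (2) for every $d\ne0$ with $A_{\mathcal E}d=0$. Both allow $\mathcal M$ to be unbounded and strict complementarity to fail.

The augmented Lagrangian with (inverse) penalty parameter $\sigma>0$ is

$$\bar L(x,\mu;\sigma)=f(x)+\frac\sigma2\big\|\Pi(\mu+g(x)/\sigma)\big\|^2-\frac\sigma2\|\mu\|^2 .$$

An outer iteration of the augmented Lagrangian algorithm [2] computes $(x^{k+1},\mu^{k+1})$ such that

$$\|\bar L_x(x^{k+1},\mu^k;\sigma_k)\|\le\epsilon_k,\qquad \mu^{k+1}=\Pi\big(\mu^k+g(x^{k+1})/\sigma_k\big). \tag{3}$$

With suitable tolerances and $\sigma_k\to0$, these iterations converge superlinearly under SOSC; see [6], and [10] for composite problems. The subproblems become increasingly ill-conditioned as $\sigma_k\to0$, so this rate describes the actual work only if their cost stays under control.

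Conn, Gould and Toint [3] showed that one inner iteration of their method eventually suffices, under assumptions that include linear independence and strict complementarity. Birgin and Martínez [1] use a few Newton steps as an acceleration device. For degenerate problems, the closest result is that of Fernández and Solodov [7]. They prove that, under SOSC, an acceptable $x^{k+1}$ can be obtained from stationary points of two quadratic programs (QPs) of stabilized SQP type; see [11] for recent work on such subproblems. These QPs have inequality constraints and may be nonconvex, and the work of solving them is not counted.

A common inner solver is simpler. It applies the generalized, or semismooth, Newton method directly to $\bar L$, with a line search [2, 12, 16]. On a fixed subproblem with nonsingular generalized Hessians, this method is locally superlinear [17]. On a strongly convex piecewise quadratic function it terminates finitely [12, 15, 21]. A corrected version for degenerate projection problems is studied in [4]. Such results give no bound that is uniform over a sequence of subproblems. They take effect when the iterates meet only those smooth pieces that contain the solution of the subproblem. Without strict complementarity, that region can be far smaller than the error of the warm start. Counting the pieces does not give a bound either, because descent does not prevent damped steps from revisiting a piece.

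We prove the following uniform bounds, which to our knowledge are new.

- For strictly convex QPs, the generalized Newton method with exact line search solves every subproblem exactly, from every starting point, in a number of steps bounded in terms of the constraint matrix and the condition number of the Hessian (Theorem 2).
- For problem (1), near a point satisfying SSOSC, the classical algorithm takes a bounded number of Newton steps per outer iteration. This holds when $\sigma_k$ is small and $\sigma_k\ge r(x^k,\mu^k)^\tau$ for a fixed $\tau\in(0,1)$. With equality, the outer iterates converge with Q-order $1+\tau$ (Theorems 3 and 4).
- Near a point satisfying SOSC, with $\sigma_k=r(x^k,\mu^k)$ as in [7], a predictor step and a sufficiently large proximal term give Q-quadratic convergence with a bounded number of linear systems per iteration (Theorem 5).

SSOSC is the natural hypothesis for the unmodified method, since it makes $\bar L$ locally strongly convex [19]. Fast local methods based on linear systems are known for degenerate problems [13, 23], but they work with a reformulation of (1) and do not solve the subproblems in (3). Bounds depending only on the constraint matrix are familiar from interior-point methods [22]. Note that our smoothness assumption is slightly stronger than the twice continuous differentiability used in [7].

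Our notation is as follows. An index set used as a subscript selects rows or components, and $y_+$ is the positive part of $y$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The symbol $O(b)$ denotes a quantity of norm $\lesssim b$. The implied constants never depend on the penalty parameter, the multiplier estimate, the starting point or the iteration index.

The only result from the optimization literature on which the proofs rely is the following error bound; see [9] and [14, Proposition 1.43].

**Theorem 1** *If SOSC holds at $(\bar x,\bar\mu)$, then $\|x-\bar x\|+\operatorname{dist}(\mu,\mathcal M)\lesssim r(x,\mu)$ for all $(x,\mu)$ near $(\bar x,\bar\mu)$.*

## 2 Newton steps for the augmented Lagrangian subproblem

Fix $\mu\in Q$ and $\sigma>0$, and let $\varphi=\bar L(\cdot,\mu;\sigma)$. Define

$$y(x)=\mu+g(x)/\sigma,\qquad \nu(x)=\Pi(y(x)),\qquad J(x)=\{1,\dots,l\}\cup\{i>l\mid y_i(x)>0\}.$$

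Then $\varphi'(x)=L_x(x,\nu(x))$. The inner method is the following.

**Algorithm 1** Choose $x^{(0)}$ and set $j=0$.

1. Put $x=x^{(j)}$ and $J=J(x)$. If $\varphi'(x)=0$, stop.
2. Solve
$$\big(L_{xx}(x,\nu(x))+\sigma^{-1}g_J'(x)^\top g_J'(x)\big)d=-\varphi'(x).$$
3. Let $t_j$ minimize over $[0,1]$ either $\varphi(x+td)$ or its model
$$t\langle f'(x),d\rangle+\frac{t^2}2\langle L_{xx}(x,\nu(x))d,d\rangle+\frac\sigma2\big\|\Pi\big(y(x)+t\,g'(x)d/\sigma\big)\big\|^2. \tag{4}$$
4. Put $x^{(j+1)}=x+t_jd$, increase $j$ by one and return to step 1.

The function (4) is piecewise quadratic with at most $m-l$ breakpoints. It can be minimized by sorting them, with no further evaluation of $f$ or $g$. For a QP the two rules in step 3 coincide, and they give the exact line search of [12], restricted to $[0,1]$. If the algorithm stops, we regard its sequence as constant from then on.

The first outer method is the classical one.

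**Algorithm 2** Choose $\tau\in(0,1)$, $\bar\sigma>0$ and $(x^0,\mu^0)\in\mathbb R^n\times Q$. For $k=0,1,\dots$:

1. Put $r_k=r(x^k,\mu^k)$ and stop if $r_k=0$. Choose $\sigma_k\in[\min\{r_k^\tau,\bar\sigma\},\bar\sigma]$.
2. Apply Algorithm 1 to $\bar L(\cdot,\mu^k;\sigma_k)$, starting at $x^k$. Let $x^{k+1}$ be the first iterate at which the gradient has norm at most $r_k^2$.
3. Define $\mu^{k+1}$ by (3).

Under SOSC alone, the matrix in Algorithm 1 may be singular or indefinite arbitrarily near the solution. In that case we add a proximal term, as in [18], and center it at a predicted solution. The prediction uses the identification technique of [5] and a stabilized Newton step with all identified constraints treated as equalities, in the spirit of [7, 23].

**Algorithm 3** Choose $\beta>0$ and $(x^0,\mu^0)\in\mathbb R^n\times Q$. For $k=0,1,\dots$:

1. Put $\sigma_k=r_k=r(x^k,\mu^k)$ and stop if $r_k=0$. Let $\mathcal A=\{1,\dots,l\}\cup\{i>l\mid g_i(x^k)\ge-\sqrt{r_k}\}$ and $A_k=g'_{\mathcal A}(x^k)$.
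2. Find $\tilde x^k$ from
$$\big(L_{xx}(x^k,\mu^k)+\sigma_k^{-1}A_k^\top A_k\big)(\tilde x^k-x^k)=-f'(x^k)-A_k^\top\big(\mu^k_{\mathcal A}+g_{\mathcal A}(x^k)/\sigma_k\big).$$
3. Apply Algorithm 1 with $(\mu,\sigma)=(\mu^k,\sigma_k)$ and with $f+\frac\beta2\|\cdot-\tilde x^k\|^2$ in place of $f$, starting at $\tilde x^k$. Let $x^{k+1}$ be the first iterate at which the gradient of this subproblem has norm at most $r_k^2$.
4. Define $\mu^{k+1}$ by (3).

The choice of line search in Algorithm 1 matters, even for very simple problems.

**Example 1** Minimize $\frac12(x_1^2+x_2^2)$ subject to $x_1=0$ and $x_2\le0$. Linear independence and SSOSC hold at $(\bar x,\bar\mu)=(0,0)$. For small $s>0$, take

$$\sigma=(3s)^\tau,\qquad \mu=(s,2s),\qquad x^{(0)}=(0,-s\sqrt\sigma).$$

Then $r=r(x^{(0)},\mu)\le3s$, so $\sigma\ge r^\tau$.

Where $x_2<-2\sigma s$, the function $\varphi$ equals a quadratic $q$ with minimizer $\hat x=(-\sigma s/(1+\sigma),0)$. We have $q(x^{(0)})-q(\hat x)\le\sigma s^2$, whereas $\varphi(\hat x)=q(\hat x)+2\sigma s^2$. Suppose that step 3 is replaced by Armijo backtracking with halving and a sufficient decrease constant in $(0,\frac12]$. The unit step is then rejected and the half step is accepted, so that

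$$x^{(j)}=\hat x+2^{-j}(x^{(0)}-\hat x)\qquad\text{as long as } 2^{-j}>2\sqrt\sigma .$$

At these points $\partial\varphi/\partial x_1=2^{-j}s>r^2$. Hence at least $\frac12\log_2(1/\sigma)-1$ steps are needed, and this number is unbounded as $s\to0$.

## 3 Convergence analysis

The main difficulty is to exclude long sequences of Newton steps that are cut short by constraints outside the current set $J$. Such steps turn out to be perturbed relaxed projections, so we start with an estimate for those.

Let $P_1,\dots,P_q$ be the orthogonal projectors onto subspaces $V_1,\dots,V_q$ of a Euclidean space. Let $\chi\ge1$ be such that, for every nonempty $G\subset\{1,\dots,q\}$,

$$\|\xi\|\le\chi\max_{i\in G}\|P_i\xi\|\qquad\text{for all }\xi\in\textstyle\sum_{i\in G}V_i. \tag{5}$$

Trajectories of relaxed projections are known to have finite length; see Güntürk and Thao [8]. We need a version that admits arbitrarily small steps and errors, and that compares the length with the chord.

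**Proposition 1** *There is $\Gamma=\Gamma(q,\chi)$ such that every sequence $\xi^{j+1}=\xi^j-t_jP_{i_j}\xi^j+e^j$ with $t_j\in[0,1]$ satisfies*

$$\sum_{j<T}t_j\|P_{i_j}\xi^j\|\le\Gamma\Big(\|\xi^T-\xi^0\|+\sum_{j<T}\|e^j\|\Big).$$

*Proof* Let $\Phi(\xi)$ be the supremum of the lengths of all finite error-free trajectories starting at $\xi$. It is a supremum of seminorms, and it depends only on the projection of $\xi$ onto $\sum_iV_i$. It also satisfies $\Phi(\xi)\ge t\|P_i\xi\|+\Phi(\xi-tP_i\xi)$ for $t\in[0,1]$. If $\Phi$ is finite, it follows that

$$\sum_{j<T}t_j\|P_{i_j}\xi^j\|\le\Phi(\xi^0)-\Phi(\xi^T)+\sum_{j<T}\Phi(e^j). \tag{6}$$

It therefore suffices to prove that $\Phi\le\Gamma\|\cdot\|$. We use induction on $q$, the case $q=0$ being trivial. Let $\Gamma'$ be a constant valid for all proper subfamilies, and put $a=2\Gamma'(\chi+1)+2$.

Consider an error-free trajectory starting at a unit vector $\xi^0\in\sum_iV_i$. One of the $q+1$ disjoint intervals $(\delta,a\delta]$, where $\delta=a^{-p}/\chi$ and $1\le p\le q+1$, contains none of the numbers $\|P_i\xi^0\|$. Fix this $\delta$. By (5), the set $G=\{i\mid\|P_i\xi^0\|\le\delta\}$ is a proper subfamily, and the projection of $\xi^0$ onto $\sum_{i\in G}V_i$ has norm at most $\chi\delta$.

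Apply (6) to the family $G$, treating the steps with $i_j\notin G$ as errors. While those steps have total length at most $\delta$, the whole trajectory has length at most

$$\Gamma'(\chi\delta+\delta)+\delta=a\delta/2 .$$

During this time $\|P_i\xi^j\|\ge a\delta/2\ge\delta$ for all $i\notin G$.

Each step decreases $\|\xi^j\|^2$ by at least $t_j\|P_{i_j}\xi^j\|^2$. So if the total length of the steps outside $G$ ever exceeds $\delta$, then at the first such moment the squared norm is at most $1-\delta^2$. The length up to that moment is at most $a\delta/2+1\le2$. Restarting the argument there and summing a geometric series, we obtain $\Gamma=2/\big(1-\sqrt{1-\delta_0^2}\big)$, where $\delta_0=a^{-q-1}/\chi$. □

We next isolate the properties of Algorithm 1 that lead to a uniform bound. For the moment, let $A$ be any matrix with rows indexed by a finite set $\mathcal I$, let $\mathcal E\subset\mathcal I$, and let $C_0\ge1$. A *run of length $T$* consists of the following objects:

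- vectors $w^j\in\mathbb R^n$ and $y^j\in\mathbb R^{\mathcal I}$, numbers $\Psi_j$, and sets $\mathcal E\subset J_j\subset\mathcal I$, for $0\le j\le T$, such that $y^j_i\ge0$ for $i\in J_j\setminus\mathcal E$ and $y_i^j\le0$ for $i\notin J_j$;
- for each set $J$ that occurs, a vector $\hat y^J$ and a number $\hat\Psi_J$, such that $\lambda_j:=(\Psi_j-\hat\Psi_{J_j})^{1/2}>0$ for all $j$;
- step sizes $t_j>0$, a point $z$, a number $\kappa\in[0,\frac12]$, and a symmetric positive definite matrix $H$ with condition number at most $C_0$.

Let $P_J$ be the $H$-orthogonal projector onto $\ker A_J$, and put $d^j=(w^{j+1}-w^j)/t_j$ and $u^j=(y^{j+1}-y^j)/t_j$. For each $j<T$, with $J=J_j$, we require

$$\|u^j-(\hat y^J-y^j)\|\le\kappa\lambda_j, \tag{R1}$$

$$\|d^j-P_J(z-w^j)\|+\|u^j-Ad^j\|\le C_0\lambda_j, \tag{R2}$$

$$\Psi_j-\Psi_{j+1}\ge(1-\kappa^2)\,t\lambda_j^2-t^2\|(\hat y^J_{K\setminus J})_+\|^2, \tag{R3}$$

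$$\Psi_j-\Psi_{j+1}+\tfrac12\|(y^{j+1}_{\mathcal I\setminus J})_+\|^2\le C_0t_j\lambda_j^2. \tag{R4}$$

Condition (R3) must hold for all $t\in[0,1]$ and all $K$ with $J_j\cup J_{j+1}\subset K\subset\mathcal I$. Taking $t=0$ shows that $\Psi_j$ is nonincreasing. Hence $\lambda_j$ is nonincreasing along the visits to any fixed set $J$.

In the applications, $\hat\Psi_J$ is the minimum of the smooth piece indexed by $J$, and $\hat y^J$ is the value of $y$ at its minimizer. The number $\lambda_j$ is comparable to the Newton decrement, and $\kappa$ measures nonlinearity.

**Proposition 2** *There is $N_0=N_0(A,C_0)$ such that every run of length $N_0$ contains indices $j<j'$ with $J_j=J_{j'}$ and $\lambda_{j'}<2\kappa\lambda_j$.*

*Proof* Scale $H$ so that its least eigenvalue is one. Throughout this proof, $\mathbb R^n$ carries the $H$-inner product. Uniformly in $H$, we have

$$\|\xi-P_J\xi\|\asymp\|A_J\xi\|. \tag{7}$$

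Any $\xi$ in a sum of some of the subspaces $\ker A_J$ can be written as $\sum\xi_J$ with $\xi_J\in\ker A_J$ and $\sum\|\xi_J\|\lesssim\|\xi\|$. Since $\|\xi\|^2=\sum\langle P_J\xi,\xi_J\rangle$, these subspaces satisfy (5) with some $\chi=\chi(A,C_0)$.

Call a run *slow* if it contains no pair $j<j'$ as in the statement. Suppose that arbitrarily long slow runs exist.

*Step 1: reduction to blocked steps.* Choose a family $\mathcal J$ of index sets, minimal under inclusion, such that there are arbitrarily long slow runs using only sets from $\mathcal J$. We consider only such runs. A consecutive portion of a slow run is again a slow run. By minimality, there is thus an $n_0$ such that every member of $\mathcal J$ occurs among any $n_0$ consecutive indices. The constants below may depend on $n_0$. Put

$$K=\bigcup_{J\in\mathcal J}J,\qquad K_0=\bigcap_{J\in\mathcal J}J,\qquad S=K\setminus K_0,\qquad\eta_J=\|(\hat y^J_{K\setminus J})_+\|.$$

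If $j<j'$ are successive visits to $J$, then (R3) gives

$$\lambda_{j'}^2\le\lambda_j^2-(1-\kappa^2)t\lambda_j^2+t^2\eta_J^2\qquad\text{for all }t\in[0,1].$$

With $t=1$, slowness yields $\lambda_{j'}^2\le\lambda_{j'}^2/4+\eta_J^2$. Hence $\eta_J>0$, and $\lambda_j\le2\eta_J$ from the second visit on. We can then take $t=\lambda_j^2/(4\eta_J^2)$ in (R3), which gives

$$\Psi_j-\Psi_{j+1}\ge\lambda_j^4/(8\eta_J^2). \tag{8}$$

Consequently $\eta_J^2/\lambda_j^2$ increases by at least $1/8$ from one visit to the next. Discard the first half of each run and renumber. We obtain a sequence of slow runs satisfying

$$\lambda_j\le\varepsilon\,\eta_{J_j}\ \text{ for all } j,\qquad T\to\infty,\qquad\varepsilon\to0. \tag{9}$$

All further assertions concern sufficiently late members of this sequence.

If $t_j\ge1$, then (R1) gives $\|(y^{j+1}_{K\setminus J_j})_+\|\ge t_j\eta_{J_j}/2$, which contradicts (R4) and (9). Thus $t_j<1$.

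Define $\ell_j=\|y_S^{j+1}-y_S^j\|$ and $\rho_j=\|y_S^j\|$. With $J=J_j$, we have

$$t_j\eta_J\le2\ell_j,\qquad t_j\lambda_j\le2\varepsilon\ell_j,\qquad \lambda_j^2/\eta_J\lesssim\ell_j,\qquad \|y_J^{j+1}-y_J^j\|\lesssim t_j\lambda_j. \tag{10}$$

The first inequality follows from (R1) and (9), because $y^j_{K\setminus J}\le0$. The second follows from the first and (9). For the third, (8) and (R4) give $t_j\gtrsim\lambda_j^2/\eta_J^2$. The last follows from (R2) and $A_JP_J=0$.

*Step 2: length is controlled by displacement.* Let $j_*$ minimize $\rho_j$, and put

$$\rho_*=\rho_{j_*},\qquad \xi^j=(I-P_K)(w^j-w^{j_*}),\qquad\bar z=(I-P_K)(z-w^{j_*}).$$

The projector $P_K$ commutes with each $P_J$, $J\in\mathcal J$. Therefore (R2) gives

$$\xi^{j+1}=\xi^j+t_jP_{J_j}(\bar z-\xi^j)+O(t_j\lambda_j),\qquad A_K(\xi^{j+1}-\xi^j)=y_K^{j+1}-y_K^j+O(t_j\lambda_j). \tag{11}$$

By (7), $\|\xi\|\asymp\|A_K\xi\|$ on the range of $I-P_K$. By (10), the vector $y_{K_0}$ changes by $O(t_j\lambda_j)$ in step $j$. Proposition 1, applied to $\xi^j-\bar z$, now shows that for $j_1<j_2$,

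$$\sum_{j_1\le j<j_2}\ell_j\lesssim\|y_S^{j_2}-y_S^{j_1}\|+\sum_{j_1\le j<j_2}t_j\lambda_j .$$

The last sum can be absorbed on the left by (10). Hence

$$\sum_{j_1\le j<j_2}\ell_j\lesssim\rho_{j_1}+\rho_{j_2}. \tag{12}$$

*Step 3: few indices are exceptional.* Put $\theta=\max\{\sqrt\varepsilon,T^{-1/4}\}$, so that $\theta\to0$. Let $\underline\lambda_J$ be the least $\lambda_j$ with $j<T$ and $J_j=J$. Call $j$ *exceptional* if $j>T-n_0$, or if $j\le T-n_0$ and one of the following holds:

$$\text{(a)}\ \ \theta\rho_j<\rho_*,\qquad\text{(b)}\ \ \theta\rho_j\le\|(y^j_S)_+\|,\qquad\text{(c)}\ \ \theta\rho_{j+1}\le t_j\underline\lambda_{J_j}.$$

We show that there are $O(\theta^{-2})=o(T)$ exceptional indices.

(a) Among any $n_0$ consecutive indices, each component $y_i$ with $i\in S$ is nonnegative at least once and nonpositive at least once. So any $n_0$ consecutive steps have $\sum\ell_j\gtrsim\rho_*$. If (a) occurs at all, then $\rho_*>0$, and (12) shows that any two indices of this type differ by $O(1/\theta)$.

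(b) Let $j_1<j_2$ be of this type, with $j_2-j_1\ge(s+1)n_0$ for an integer $s\ge1$. Put $\Lambda=\sum_{j_1\le j<j_2}\ell_j>0$.

Suppose that $i\in S$ and $y_i^{j_1}>0$. Then $i$ leaves $J_j$ within $n_0$ steps, and at that moment $y^j_i\le0$. Until then, $y_i$ changes by $O(\varepsilon\ell_j)$ per step, by (10). Hence $y_i^{j_1}\lesssim\varepsilon\Lambda$.

Suppose that $i\in S$ and $y_i^{j_2}>0$. Let $j>j_2-n_0$ be the last index before $j_2$ with $i\notin J_j$. By (R4) and (10),

$$y_i^{j_2}\lesssim\sqrt{t_j}\,\lambda_j+\varepsilon\Lambda .$$

The set $J=J_j$ occurs at least $s$ times between $j_1$ and $j$, with values of $\lambda$ no smaller than $\lambda_j$. So (10) gives both $s\lambda_j^2/\eta_J\lesssim\Lambda$ and $t_j\eta_J\le2\Lambda$. Multiplying these, we get $t_j\lambda_j^2\lesssim\Lambda^2/s$.

Together with (b) and (12), these estimates imply

$$\theta\Lambda\lesssim\theta(\rho_{j_1}+\rho_{j_2})\lesssim(\varepsilon+s^{-1/2})\Lambda .$$

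Since $\varepsilon\le\theta^2$, it follows that $s\lesssim\theta^{-2}$.

(c) Let $j_1<\dots<j_s$ be indices of this type with the same set $J$. Then $\rho_{j_p+1}\le\underline\lambda_J/\theta$ for all $p$. Apply (12) between $j_1+1$ and $j_s+1$. With (10), this gives $t_{j_p}\lesssim\underline\lambda_J/(\theta\eta_J)$ for $p\ge2$. Substituting into (c), we obtain

$$\rho_{j_p+1}\lesssim\underline\lambda_J^2/(\theta^2\eta_J)\qquad\text{for } p\ge2 .$$

Now apply (12) between $j_2+1$ and $j_s+1$. The sum contains $s-2$ terms that are $\gtrsim\underline\lambda_J^2/\eta_J$. Hence $s\lesssim\theta^{-2}$.

*Step 4: regular steps turn $\xi^j$ toward $P_{J_j}\bar z$.* Call step $j$ *regular* if neither $j$ nor $j+1$ is exceptional. For a nonexceptional $j$ we have $\rho_j>0$ and $\rho_*\le\theta\rho_j$. Sum the second relation in (11) between $j_*$ and $j$, and use (10) and (12). This gives

$$A_S\xi^j=y_S^j+O(\theta\rho_j),\qquad A_{K_0}\xi^j=O(\theta\rho_j),\qquad\|\xi^j\|\asymp\rho_j. \tag{13}$$

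Let step $j$ be regular, and write $J=J_j$ and $t=t_j$. We claim that

$$\|\xi^j-P_J\xi^j\|\lesssim\theta\|\xi^j\|,\qquad\|\xi^{j+1}-P_J\xi^{j+1}\|\lesssim\theta\|\xi^{j+1}\|. \tag{14}$$

Take $i\in J\cap S$. Since (b) fails at $j$ and $j+1$, we have $0\le y_i^j\le\theta\rho_j$ and $y_i^{j+1}\le\theta\rho_{j+1}$. It remains to bound $y_i^{j+1}$ from below. At the visit where $\underline\lambda_J$ is attained, (R1) and (10) give $\hat y_i^J\ge-C\underline\lambda_J$. Slowness gives $\kappa\lambda_j\le\underline\lambda_J$. Therefore, by (R1) and the failure of (c),

$$y_i^{j+1}\ge(1-t)y_i^j+t(\hat y_i^J-\kappa\lambda_j)\ge-(C+1)t\underline\lambda_J\ge-(C+1)\theta\rho_{j+1}.$$

Now (14) follows from (7) and (13).

Put $\alpha=\|\xi^{j+1}\|+(1-t)\|\xi^j\|$. By (R1), $t\eta_J\le\rho_{j+1}+(1-t)\rho_j+t\lambda_j$. Hence $t\lambda_j\lesssim\theta\alpha$, by (9) and (13). Applying $P_J$ to the first relation in (11) and using (14), we obtain

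$$tP_J\bar z=\xi^{j+1}-(1-t)\xi^j+O(\theta\alpha).$$

In particular, $t\|P_J\bar z\|\le2\alpha$.

For every step, let $\Delta_j=\xi^{j+1}/\|\xi^{j+1}\|-\xi^j/\|\xi^j\|$, with the convention $0/0=0$. For a regular step, direct expansion gives

$$\langle\xi^{j+1}-(1-t)\xi^j,\Delta_j\rangle=\tfrac12\alpha\|\Delta_j\|^2 .$$

So there is a constant $C_1$ such that $\langle tP_J\bar z,\Delta_j\rangle\ge\frac14\alpha\|\Delta_j\|^2$ whenever $\|\Delta_j\|\ge C_1\theta$. Every regular step with $\|\Delta_j\|\ge C_1\theta$ thus satisfies

$$P_J\bar z\ne0,\qquad\langle P_J\bar z,\Delta_j\rangle\ge\tfrac18\|P_J\bar z\|\,\|\Delta_j\|^2. \tag{15}$$

*Step 5: the turning cannot continue indefinitely.* Pass to a subsequence of runs along which the limits

$$a_J=\lim\frac1T\sum_{j\text{ regular},\ J_j=J}\|\Delta_j\|^2,\qquad J\in\mathcal J,$$

exist. Consider $n_0$ consecutive regular steps starting at $j$. By (14), the unit vector $\xi^j/\|\xi^j\|$ lies within $\sum_{j\le p<j+n_0}\|\Delta_p\|+O(\theta)$ of $\ker A_J$ for every $J\in\mathcal J$. Since $\|A_K\xi^j\|\asymp\|\xi^j\|$, this sum is bounded away from zero. All but $o(T)$ steps are regular, so the family $\mathcal G=\{J\mid a_J>0\}$ is nonempty.

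By (15), $P_J\bar z\neq0$ for every $J\in\mathcal G$. Let $\zeta$ be the normalized projection of $\bar z$ onto $\sum_{J\in\mathcal G}\ker A_J$. For $J\in\mathcal G$, the vector $P_J\zeta$ is a positive multiple of $P_J\bar z$. Hence a regular step with $J_j=J\in\mathcal G$ satisfies

$$\langle\zeta,\Delta_j\rangle\ge\tfrac18\|P_J\zeta\|\,\|\Delta_j\|^2-C\theta .$$

This follows from (14) and (15) if $\|\Delta_j\|\ge C_1\theta$, and it is immediate otherwise.

Over all other steps, $\sum\|\Delta_j\|=o(T)$, by Step 3 and the Cauchy–Schwarz inequality. The sum of all the $\Delta_j$ telescopes, and $\max_{J\in\mathcal G}\|P_J\zeta\|\ge1/\chi$ by (5). Therefore

$$2\ge\sum_{j<T}\langle\zeta,\Delta_j\rangle\ge\frac T{8\chi}\min_{J\in\mathcal G}a_J-o(T).$$

This is impossible as $T\to\infty$. □

For quadratic programs, Proposition 2 applies with $\kappa=0$ and gives a global result.

**Theorem 2** *Let $f(x)=\frac12\langle Hx,x\rangle+\langle c,x\rangle$ and $g(x)=Ax-b$, where $H$ is symmetric positive definite with condition number at most $\bar c$. There is $N=N(A,\bar c)$ such that, for all such $H$ and all $b$, $c$, $\mu\in Q$, $\sigma>0$ and $x^{(0)}$, Algorithm 1 finds the minimizer of $\bar L(\cdot,\mu;\sigma)$ in at most $N$ steps. The same holds if the line search is performed over $[0,\infty)$.*

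*Proof* Here we take $\mathcal I=\{1,\dots,m\}$ and $\mathcal E=\{1,\dots,l\}$. Substitute $x=\sigma w$, so that $y=\mu-b/\sigma+Aw$. For index sets $J,K\supset\mathcal E$, define

$$q_J(w)=\frac{f(x)}\sigma+\frac12\|y_J\|^2,\qquad\psi_K(w)=\frac{f(x)}\sigma+\frac12\|y_{\mathcal E}\|^2+\frac12\|(y_{K\setminus\mathcal E})_+\|^2. \tag{16}$$

Up to a constant, $\psi:=\psi_{\mathcal I}$ equals $\varphi/\sigma$. Let $\hat w^J$ minimize $q_J$, and put

$$w^j=x^{(j)}/\sigma,\quad y^j=y(w^j),\quad J_j=J(x^{(j)}),\quad\Psi_j=\psi(w^j),\quad\hat y^J=y(\hat w^J),\quad\hat\Psi_J=q_J(\hat w^J).$$

Take $z=-H^{-1}c/\sigma$ and $\kappa=0$. We check that these data form a run as long as the iterates are not optimal.

With $J=J_j$, the Newton direction is $d^j=\hat w^J-w^j\ne0$, and

$$2\lambda_j^2=\sigma\langle Hd^j,d^j\rangle+\|A_Jd^j\|^2>0.$$

Since $u^j=Ad^j$, condition (R1) holds. Stationarity of $\hat w^J$ gives $P_J(z-\hat w^J)=0$. Hence $d^j-P_J(z-w^j)=d^j-P_Jd^j$, and (7) gives (R2) with $C_0=C_0(A,\bar c)$.

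If $K\supset J_j\cup J_{j+1}$, then $\psi_K$ and $\psi$ have the same value and gradient at $w^{j+1}$. By convexity, $t_j$ also solves the line search problem for $\psi_K$. For $t\in[0,1]$ it follows that

$$\Psi_{j+1}\le\psi_K(w^j+td^j)\le\hat\Psi_J+(1-t)^2\lambda_j^2+\tfrac12t^2\|(\hat y^J_{K\setminus J})_+\|^2,$$

which implies (R3).

Finally, $\psi_J$ is convex and has the same value and gradient as $\psi$ at $w^j$. Thus

$$\Psi_{j+1}-\tfrac12\|(y^{j+1}_{\mathcal I\setminus J})_+\|^2=\psi_J(w^{j+1})\ge\Psi_j+t_j\langle\psi'(w^j),d^j\rangle. \tag{17}$$

As $\langle\psi'(w^j),d^j\rangle=-2\lambda_j^2$, this gives (R4). By Proposition 2, no run with $\kappa=0$ has length $N_0$. □

In the proximal method of multipliers for a linear program, $H$ is a multiple of the identity. The bound then depends on the constraint matrix alone.

We now return to problem (1), with $\mathcal I$, $\mathcal E$ and $A$ as in Sect. 1, and assume SSOSC. For later use, we allow the objective in the subproblem to be $f-\langle v,\cdot\rangle$. The symbols $L$ and $\mathcal M$ still refer to $v=0$. The quality of the warm start is measured by

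$$\omega=\frac{\|x^{(0)}-\bar x\|+\|v\|}\sigma+\operatorname{dist}(\mu,\mathcal M). \tag{18}$$

If $\omega=0$, the starting point is already stationary, so we assume $\omega>0$.

Substitute $x=\bar x+\sigma w$, and let $W$ be a sufficiently small fixed ball centered at $w=0$. Let $\mu\in Q$, and let $\sigma$ and $\|\mu-\bar\mu\|$ be small. On $W$ we then have $\mathcal E\subset J(x)\subset\mathcal I$. The constraints outside $\mathcal I$ contribute neither to $\varphi$ nor to the model (4) along segments in $W$. We therefore regard $y$ and $\nu$ as functions of $w$ with values in $\mathbb R^{\mathcal I}$. Vectors used as multipliers are padded with zeros.

Define $q_J$, $\psi_K$ and $\psi=\psi_{\mathcal I}$ by (16), with objective $f-\langle v,\cdot\rangle$. Then $\psi'(w)=\varphi'(x)$, and

$$y'(w)=A(w):=g'_{\mathcal I}(x)=A+O(\sigma\|w\|),$$

$$q_J'(w)=L_x(x,y_J(w))-v,\qquad q_J''(w)=\sigma L_{xx}(x,y_J(w))+A_J(w)^\top A_J(w).$$

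In particular, $q_J''=A_J^\top A_J+O(\sigma)$ on $W$, and $q''_J$ is Lipschitz with constant $O(\sigma)$.

By SSOSC, $L_{xx}(\bar x,\bar\mu)+\gamma A_{\mathcal E}^\top A_{\mathcal E}$ is positive definite for some $\gamma>0$. For $\mathcal E\subset J\subset\mathcal I$, the padded vector $y_J(w)$ is close to $\bar\mu$. Also, $\|A_J(w)d\|^2\ge\frac12\|A_Jd\|^2-C\sigma^2\|d\|^2$. Consequently

$$\langle q_J''(w)d,d\rangle\asymp|d|_J^2:=\sigma\|d\|^2+\|A_Jd\|^2\qquad\text{for } w\in W. \tag{19}$$

Each $\psi_K'$ is a Lipschitz continuous selection of the finitely many maps $q_J'$. Along any segment, its derivative agrees almost everywhere with that of one of these maps. So on $W$, the function $\psi_K$ is strongly convex with modulus $\gtrsim\sigma$, and its gradient is Lipschitz with constant $O(1)$.

We shall use the following fact several times. If a symmetric matrix $G=A_J^\top A_J+O(\sigma)$ has least eigenvalue $\gtrsim\sigma$, then

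$$Gd=A_J^\top p+\sigma p'\quad\Longrightarrow\quad\|d\|\lesssim\|p\|+\|p'\|. \tag{20}$$

Indeed, with $A_J^\dagger$ the pseudoinverse, $G(d-A_J^\dagger p)=\sigma p'+O(\sigma\|p\|)$.

**Proposition 3** *In this setting, if $\omega$ is small enough, there is a ball $W_R=\{w\mid\|w\|\le R\}\subset W$ with $\omega\le R\lesssim\omega$ that has the following properties.*

*(i) If $J=J(x)$ at some point of $W_R$, then $w-q_J''(w)^{-1}q_J'(w)\in W_R$ for all $w\in W_R$, and $q_J$ has a stationary point $\hat w^J\in W_R$.*

*(ii) The function $\psi$ has a stationary point $w^*\in W_R$. With $\nu^*=\nu(w^*)$, we have*

$$\sigma\|w-w^*\|+\|\nu(w)-\nu^*\|\lesssim\|\psi'(w)\|\qquad\text{for } w\in W_R. \tag{21}$$

*Proof* Let $s\ge\omega$, and let $J\supset\mathcal E$ be such that $\mu_i\le s$ for all $i\in\mathcal I\setminus J$. The vector $q_J'(0)+v=f'(\bar x)+A_J^\top\mu_J$ lies in the range of $A_J^\top$, because $f'(\bar x)=-A_{\mathcal E}^\top\bar\mu_{\mathcal E}$. Comparing $\mu$ with its projection onto $\mathcal M$ shows that this vector is $O(s)$. Hence the Newton point $w^+=w-q_J''(w)^{-1}q_J'(w)$ satisfies

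$$q_J''(w)w^+=-q_J'(0)+O(\sigma\|w\|^2)=A_J^\top O(s)+\sigma\,O(s+\|w\|^2).$$

By (20), there is $C_2\ge1$ such that $\|w^+\|\le C_2(s+\|w\|^2)$. We may also assume that $|y_i(w)-\mu_i|\le C_2\|w\|$ for $i\in\mathcal I$.

One of the intervals $(s,2C_2^2s]$, where $s=(2C_2^2)^p\omega$ and $0\le p\le m$, contains no component of $\mu$. Fix this $s$ and put $R=2C_2s$. If $i\in\mathcal I$ and $\mu_i>s$, then $\mu_i>C_2R$, so $y_i>0$ on $W_R$. The preceding estimate therefore applies to every set $J$ that occurs on $W_R$. For small $\omega$ it gives

$$\|w^+\|\le R/2+C_2R^2\le R .$$

At a minimizer of $q_J$ or of $\psi$ over $W_R$, a nonzero gradient would make the Newton direction a feasible direction of descent. This proves the existence of $\hat w^J$ and $w^*$.

Strong convexity bounds the first term in (21). For the second, we use a sign-pattern argument that goes back to Stewart [20]. Consider all vectors $\Theta Ad$, where $d\in\mathbb R^n$ and $\Theta$ is diagonal and nonnegative. They form a finite union of closed cones, one for each sign pattern of $Ad$. If $A^\top\Theta Ad=0$, then $\langle\Theta Ad,Ad\rangle=0$, and so $\Theta Ad=0$. By compactness,

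$$\|\Theta Ad\|\lesssim\|A^\top\Theta Ad\|\qquad\text{uniformly in }\Theta\text{ and }d.$$

Now $\nu(w)-\nu^*=\Theta(y(w)-y(w^*))$ for a diagonal $\Theta$ with entries in $[0,1]$. Thus

$$\nu(w)-\nu^*=\Theta A(w-w^*)+O(\sigma\|w-w^*\|),$$

$$\psi'(w)=A^\top(\nu(w)-\nu^*)+O\big(\sigma\|w-w^*\|+\sigma\|\nu(w)-\nu^*\|\big).$$

These relations give $\|\nu(w)-\nu^*\|\lesssim\|\psi'(w)\|+\sigma\|\nu(w)-\nu^*\|$, and (21) follows for small $\sigma$. □

It follows that Algorithm 1 is well defined, and that its iterates $w^j=(x^{(j)}-\bar x)/\sigma$ stay in $W_R$. Define $y^j$, $J_j$, $\Psi_j$, $\hat y^J$ and $\hat\Psi_J$ as in the proof of Theorem 2. With $x^*=\bar x+\sigma w^*$, put

$$H=L_{xx}(x^*,\nu^*)+\gamma A_{\mathcal E}^\top A_{\mathcal E},\qquad z=w^*+\sigma^{-1}H^{-1}A^\top\nu^*.$$

The matrix $H$ is positive definite, and both $H$ and $H^{-1}$ are uniformly bounded.

**Proposition 4** *In the same setting, as long as the iterates are not stationary, these data form a run with $C_0=O(1)$ and $\kappa=O(\sqrt\omega)$. Moreover, $\|\psi'(w^j)\|\lesssim\lambda_j\lesssim\omega$.*

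*Proof* We omit the index $j$ on $w$, $J$, $d$ and $\lambda$, and write $\hat w=\hat w^J$ and $D=\hat w-w$. By (19), $\lambda\asymp|D|_J>0$. The Newton equation reads

$$q_J''(w)d=-\psi'(w)=\int_0^1q_J''(w+sD)D\,ds .$$

Together with (19) and Proposition 3, it gives

$$|d|_J+\|\psi'(w)\|\lesssim\lambda\lesssim R,\qquad0<-\langle\psi'(w),d\rangle\lesssim\lambda^2,\qquad\|d\|,\|D\|\le2R. \tag{22}$$

In particular, $t_j>0$ under either line search rule. Inequality (17) remains valid and yields (R4).

*Condition (R1).* Let $w'=w+sD$ with $s\in[0,1]$, and let $x'=\bar x+\sigma w'$. Then

$$\begin{aligned}(q_J''(w')-q_J''(w))D={}&\sigma\big[L_{xx}(x',y_J(w'))-L_{xx}(x,y_J(w))\big]D\\&+[A_J(w')-A_J(w)]^\top A_J(w)D+A_J(w')^\top[A_J(w')-A_J(w)]D .\end{aligned}$$

Each of $\sigma\|D\|$, $\|y_J(w')-y_J(w)\|$ and $\|A_J(w)D\|$ is $O(\lambda)$. So the first two terms are $O(\sigma R\lambda)$, and the third is $A_J^\top O(R\lambda)+O(\sigma R\lambda)$. Integrating over $s$ and applying (20), we obtain

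$$\|d-D\|\lesssim R\lambda. \tag{23}$$

Since $A(\cdot)=A+O(\sigma R)$ on $W_R$, it follows that for $t\in[0,1]$,

$$y(w+td)=y(w)+tAd+O(tR\lambda)=(1-t)y(w)+t\hat y^J+O(tR\lambda). \tag{24}$$

This proves (R1), and it bounds the second term in (R2).

*Condition (R2).* Put $\hat x=\bar x+\sigma\hat w$, and let $\hat\nu$ be the padded vector $\hat y^J_J$. By (21) and (22),

$$\|\hat x-x^*\|+\|\hat\nu-\nu^*\|\lesssim\lambda .$$

We also have $\|\hat x-x^*\|\le2\sigma R$. Expanding the identity $L_x(\hat x,\hat\nu)=v=L_x(x^*,\nu^*)$ gives

$$\sigma L_{xx}(x^*,\nu^*)(\hat w-w^*)+A^\top(\hat\nu-\nu^*)=O(\sigma\lambda).$$

Since $\mathcal E\subset J$, the vector $H(\hat w-z)$ is therefore within $O(\lambda)$ of the range of $A_J^\top$. As $P_JH^{-1}A_J^\top=0$, we get $P_J(\hat w-z)=O(\lambda)$. By (7) and (23),

$$d=P_JD+O(\lambda)=P_J(z-w)+O(\lambda).$$

*Condition (R3).* Let $h(t)=\psi(w+td)$, and let $\tilde h$ be the model (4) divided by $\sigma$. Put $\nu_t=\nu(w+td)$ and $\tilde\nu_t=\Pi(y(w)+tA(w)d)$. Expanding $L_x(\cdot,\nu_0)$ at $x$ gives

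$$h'(t)-\tilde h'(t)=\langle\nu_t-\nu_0,(A(w+td)-A(w))d\rangle+\langle\nu_t-\tilde\nu_t,A(w)d\rangle+O(\sigma^2t^2\|d\|^3).$$

Here $\nu_t-\nu_0=O(t\|d\|)$ and $\nu_t-\tilde\nu_t=O(\sigma t^2\|d\|^2)$, so the right-hand side is $O(\sigma t^2\|d\|^3)$. Under either line search rule, first-order optimality of $t_j$ therefore implies

$$h'(t_j)(t-t_j)\ge-CR\sigma\|d\|^2\,t_j|t-t_j|\qquad\text{for } t\in[0,1].$$

Let $K\supset J_j\cup J_{j+1}$. The strongly convex function $\psi_K$ has the same value and gradient as $\psi$ at $w^{j+1}$. Hence, for some constant $c_1>0$,

$$\psi_K(w+td)-\Psi_{j+1}\ge\sigma\|d\|^2\big(c_1(t-t_j)^2-CR\,t_j|t-t_j|\big)\ge-C'R\,t\lambda^2 .$$

The last inequality uses $t_j\le t+|t-t_j|$, the bound $CR\le c_1$ for small $\omega$, and $\sigma\|d\|^2\lesssim\lambda^2$.

On the other hand, convexity of $q_J$ and (23) give

$$q_J(w+td)\le\Psi_j-t\lambda^2+CR^2t\lambda^2,$$

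while (24) gives

$$\tfrac12\|(y_{K\setminus J}(w+td))_+\|^2\le t^2\|(\hat y^J_{K\setminus J})_+\|^2+CR^2t\lambda^2 .$$

The sum of the last two left-hand sides is at least $\psi_K(w+td)$. Thus (R3) holds with $\kappa^2$ a fixed multiple of $R$. □

We can now bound the cost of a nonlinear subproblem.

**Theorem 3** *Let SSOSC hold at $(\bar x,\bar\mu)$. There exist $\bar\varepsilon\in(0,1)$, $C>0$ and a positive integer $N$ with the following property. Suppose that $0<\sigma\le\bar\varepsilon$, $\mu\in Q$, $\|\mu-\bar\mu\|\le\bar\varepsilon$ and $0<\omega\le\bar\varepsilon$, with $\omega$ defined by (18). Then Algorithm 1, applied to $\varphi=\bar L(\cdot,\mu;\sigma)-\langle v,\cdot\rangle$, encounters only positive definite matrices, and for all $j\ge0$,*

$$\|\varphi'(x^{(j)})\|\le\omega^{\lfloor j/N\rfloor}. \tag{25}$$

*Furthermore, with $\omega_0=\operatorname{dist}(\mu,\mathcal M)+\|v\|/\sigma$,*

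$$\|x^{(j)}-\bar x\|\le C\big(\|\varphi'(x^{(j)})\|+\sigma\omega_0\big),\qquad\|\nu(x^{(j)})-\mu\|\le C\big(\|\varphi'(x^{(j)})\|+\omega_0\big). \tag{26}$$

*Proof* Positive definiteness follows from (19) and Proposition 3. Choose $\bar\varepsilon$ so small that $2\kappa\le\omega^{1/4}$ in Proposition 4, and let $N_0$ be given by Proposition 2.

Let $p\ge0$ be an integer, and suppose that no stationary point is reached in the first $2^mN_0p$ steps. Divide these steps into $2^mp$ blocks of length $N_0$. In each block, $\lambda$ decreases by a factor of at least $\omega^{-1/4}$ between two visits to some set $J$. At least $p$ blocks have the same such set, and $\lambda$ never increases along the visits to it. So some iterate with $j\le2^mN_0p$ satisfies

$$\|\psi'(w^j)\|\lesssim\omega^{1+p/4}.$$

This is also true if a stationary point is reached.

At this iterate, convexity gives $\psi(w^j)-\psi(w^*)\lesssim\omega^{2+p/4}$. By monotonicity, the same bound holds at all later iterates. On $W_R$ we have $\|\psi'(w)\|^2\lesssim\psi(w)-\psi(w^*)$, because $\psi'$ is uniformly Lipschitz on $W$, a gradient step from $W_R$ stays in $W$, and $w^*$ minimizes $\psi$ on $W$. After reducing $\bar\varepsilon$, we obtain $\|\psi'(w^j)\|\le\omega^{p/8}$ for all $j\ge2^mN_0p$. This proves (25) with $N=2^{m+3}N_0$.

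The point $w^*$ is the only stationary point of $\psi$ in $W$, so it does not depend on the starting point. Proposition 3 with $x^{(0)}=\bar x$ gives $\|w^*\|\lesssim\omega_0$; if $\omega_0=0$, then simply $w^*=0$. Since $\mu\in Q$, and $\mu_i\le\operatorname{dist}(\mu,\mathcal M)$ for $i\notin\mathcal I$, it follows that $\|\nu^*-\mu\|\lesssim\omega_0$. Now (26) follows from (21). □

It remains to combine the inner and outer iterations. The multiplier update in (3) implies

$$r_{k+1}\le\|\bar L_x(x^{k+1},\mu^k;\sigma_k)\|+\sigma_k\|\mu^{k+1}-\mu^k\|. \tag{27}$$

Indeed, $\bar L_x(x^{k+1},\mu^k;\sigma_k)=L_x(x^{k+1},\mu^{k+1})$. If $i\le l$ or $\mu_i^{k+1}>0$, then $g_i(x^{k+1})=\sigma_k(\mu_i^{k+1}-\mu_i^k)$. For every other $i$ we have $g_i(x^{k+1})\le0$, and the corresponding term of the residual vanishes.

**Theorem 4** *Let SSOSC hold at $(\bar x,\bar\mu)$, let $\tau\in(0,1)$, and let $\bar\sigma>0$ be sufficiently small. If $(x^0,\mu^0)\in\mathbb R^n\times Q$ is close enough to $(\bar x,\bar\mu)$, then every iteration of Algorithm 2 takes at most $N\lceil4/(1-\tau)\rceil$ Newton steps, with $N$ as in Theorem 3. The algorithm either stops at, or converges to, a point $(\bar x,\hat\mu)$ with $\hat\mu\in\mathcal M$, and*

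$$r_{k+1}\le C\sigma_kr_k\le r_k/2 .$$

*The convergence is Q-superlinear if $\sigma_k\to0$. For $\sigma_k=r_k^\tau$ it has Q-order at least $1+\tau$, and $r_k\le\epsilon$ is reached after $O(\log\log(1/\epsilon))$ Newton steps in total, as $\epsilon\to0$.*

*Proof* Let $(x^k,\mu^k)$ be close to $(\bar x,\bar\mu)$, so that $r_k^\tau\le\sigma_k\le\bar\sigma\le\bar\varepsilon$. By Theorem 1, the quantity (18) with $v=0$ satisfies $\omega\lesssim r_k^{1-\tau}$. In a smaller neighborhood we thus have $\omega\le r_k^{(1-\tau)/2}\le\bar\varepsilon$. The bound on the number of steps now follows from (25).

By (26) and Theorem 1,

$$\|x^{k+1}-x^k\|+\|\mu^{k+1}-\mu^k\|\lesssim r_k. \tag{28}$$

Then (27) gives $r_{k+1}\le C\sigma_kr_k$, which is at most $r_k/2$ for small $\bar\sigma$.

While the iterates remain in the neighborhood, their total displacement is therefore $O(r_0)$. By induction, they never leave it if the starting point is close enough. They form a Cauchy sequence, whose limit lies in $\{\bar x\}\times\mathcal M$ by Theorem 1.

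The distance from $(x^k,\mu^k)$ to the limit is $\lesssim r_k$ by (28), and it is $\gtrsim r_k$ because $r$ is locally Lipschitz. The rates for $r_k$ therefore carry over to the iterates. For $\sigma_k=r_k^\tau$ we have $r_{k+1}\le Cr_k^{1+\tau}$, which gives the total count. □

Our last result replaces SSOSC by SOSC.

**Theorem 5** *Let SOSC hold at $(\bar x,\bar\mu)$, and let $\beta>0$ be such that $L_{xx}(\bar x,\bar\mu)+\beta I$ is positive definite. There is an integer $N'$ such that, for every $(x^0,\mu^0)\in\mathbb R^n\times Q$ close enough to $(\bar x,\bar\mu)$, Algorithm 3 is well defined and solves at most $N'$ linear systems per iteration. Its iterates satisfy (3) for the unmodified augmented Lagrangian, with $\sigma_k=r_k$ and $\epsilon_k=O(r_k^2)$. The algorithm either stops at, or converges Q-quadratically to, a point $(\bar x,\hat\mu)$ with $\hat\mu\in\mathcal M$.*

*Proof* Let $(x^k,\mu^k)$ be close to $(\bar x,\bar\mu)$. Put $e=x^k-\bar x$, and let $\check\mu$ be the projection of $\mu^k$ onto $\mathcal M$. By Theorem 1, both $e$ and $\mu^k-\check\mu$ are $O(r_k)$. In particular, $\mathcal A=\mathcal I$ and $A_k=A+O(r_k)$.

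By SOSC, $L_{xx}(\bar x,\bar\mu)$ is positive definite on $\ker A$. The argument for (19) then shows that

$$G=r_kL_{xx}(x^k,\mu^k)+A_k^\top A_k=A^\top A+O(r_k)$$

has least eigenvalue $\gtrsim r_k$. Thus $\tilde x^k$ is well defined. Since $L_x(\bar x,\check\mu)=0$,

$$f'(x^k)+A_k^\top\mu^k_{\mathcal I}=L_{xx}(x^k,\mu^k)e+A^\top(\mu^k-\check\mu)_{\mathcal I}+O(r_k^2).$$

The equation defining $\tilde x^k$ therefore gives

$$G(\tilde x^k-\bar x)=A_k^\top\big(A_ke-g_{\mathcal I}(x^k)\big)-r_kA^\top(\mu^k-\check\mu)_{\mathcal I}+O(r_k^3)=A^\top O(r_k^2)+O(r_k^3).$$

By (20), $\|\tilde x^k-\bar x\|\lesssim r_k^2$.

Consider problem (1) with the objective $f_\beta=f+\frac\beta2\|\cdot-\bar x\|^2$. It has the same multiplier set $\mathcal M$ at $\bar x$, and it satisfies SSOSC at $(\bar x,\bar\mu)$. Up to a constant, the objective in step 3 of Algorithm 3 is $f_\beta-\langle v,\cdot\rangle$, where $v=\beta(\tilde x^k-\bar x)=O(r_k^2)$.

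Theorem 3 applies to this problem with $\sigma=r_k$ and $\omega\lesssim r_k$. By (25), step 3 ends within $3N$ Newton steps, so we can take $N'=3N+1$. By (26),

$$\|x^{k+1}-\bar x\|\lesssim r_k^2,\qquad\|\mu^{k+1}-\mu^k\|\lesssim r_k .$$

(If $\omega=0$, these conclusions are immediate.) Consequently,

$$\|\bar L_x(x^{k+1},\mu^k;\sigma_k)\|\le r_k^2+\beta\|x^{k+1}-\tilde x^k\|\lesssim r_k^2 .$$

Thus (28) holds, and (27) gives $r_{k+1}\lesssim r_k^2$. The proof is completed as for Theorem 4. □

## 4 Concluding remarks

Near a solution satisfying SSOSC, and for the penalty parameters of Theorem 4, the superlinear rate of the classical augmented Lagrangian algorithm costs a bounded number of evaluations and linear systems per iteration. This requires neither unique multipliers nor strict complementarity. Under SOSC, the same is true after adding a predictor and a proximal term. For strictly convex QPs, the inner bound is global and holds for every penalty parameter. Example 1 shows that the line search plays an essential part in the results for the unmodified method.

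Proposition 2 is proved by contradiction, and we make no claim about the size of $N$ or its growth with the dimension. The analysis assumes exact arithmetic and a single penalty parameter for all constraints. We have not determined whether Theorem 4 remains true for $\tau=1$; Theorem 5 reaches that value by means of the predictor.

## References

1. Birgin, E.G., Martínez, J.M.: Improving ultimate convergence of an augmented Lagrangian method. Optim. Methods Softw. **23**, 177–195 (2008)
2. Birgin, E.G., Martínez, J.M.: Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM, Philadelphia (2014)
3. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: On the number of inner iterations per outer iteration of a globally convergent algorithm for optimization with general nonlinear equality constraints and simple bounds. In: Griffiths, D.F., Watson, G.A. (eds.) Numerical Analysis 1991, pp. 49–68. Longman, Harlow (1992)
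4. Ding, C., Feng, F., Li, X.: Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551 (2026)
5. Facchinei, F., Fischer, A., Kanzow, C.: On the accurate identification of active constraints. SIAM J. Optim. **9**, 14–32 (1999)
6. Fernández, D., Solodov, M.V.: Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. **22**, 384–407 (2012)
7. Fernández, D., Solodov, M.: On the cost of solving augmented Lagrangian subproblems. Math. Program. **182**, 37–55 (2020)
8. Güntürk, C.S., Thao, N.T.: Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint (2019)
9. Hager, W.W., Gowda, M.S.: Stability in the presence of degeneracy and error estimation. Math. Program. **85**, 181–192 (1999)
10. Hang, N.T.V., Sarabi, E.: Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627 (2023)
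11. Hang, N.T.V., Sarabi, E.: Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741 (2026)
12. Hermans, B., Themelis, A., Patrinos, P.: QPALM: a Newton-type proximal augmented Lagrangian method for quadratic programs. arXiv:1911.02934 (2019)
13. Izmailov, A.F., Solodov, M.V.: Newton-type methods for optimization problems without constraint qualifications. SIAM J. Optim. **15**, 210–228 (2004)
14. Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014)
15. Keerthi, S.S., DeCoste, D.: A modified finite Newton method for fast solution of large scale linear SVMs. J. Mach. Learn. Res. **6**, 341–361 (2005)
16. Li, X., Sun, D., Toh, K.-C.: An asymptotically superlinearly convergent semismooth Newton augmented Lagrangian method for linear programming. arXiv:1903.09546 (2019)
17. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
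18. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. **1**, 97–116 (1976)
19. Rockafellar, R.T.: Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality. Math. Program. **198**, 159–194 (2023)
20. Stewart, G.W.: On scaled projections and pseudoinverses. Linear Algebra Appl. **112**, 189–193 (1989)
21. Sun, J.: On piecewise quadratic Newton and trust region problems. Math. Program. **76**, 451–467 (1997)
22. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120 (1996)
23. Wright, S.J.: An algorithm for degenerate nonlinear programming with rapid local convergence. SIAM J. Optim. **15**, 673–696 (2005)
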